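\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asmpt}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\man}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\DE}{\Delta^{\mathcal{E}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tail}{\mathcal{O}(1)e^{-\Omega(N)}}

\title{A Short Proof that tSNE with the EmbedOR Metric Preserves Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The EmbedOR metric of Saidi, Hickok, Rieck and Blumberg lengthens the negatively curved edges of a nearest neighbor graph. Their main theorem says that tSNE, run on this metric, separates the components of a sampled manifold even when noise has added edges between them. We give a short, self-contained proof of this theorem and of the two distance estimates behind it. Both estimates follow from the fact that, up to a small transport error, the graph has only a bounded number of neighborhood measures. The analysis of tSNE, previously imported from Arora, Hu and Kothari, becomes a single induction. The proof also gives a better failure probability and needs no restriction on the noise level or the cluster volumes. The original argument treats neighborhoods as flat balls. We replace this by a weaker explicit assumption, and show that the theorem is false if the assumption is simply omitted.
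\end{abstract}

\section{Introduction}

The tSNE algorithm \cite{tsne} is a standard way to draw high-dimensional data in the plane. Arora, Hu and Kothari \cite{ahk} proved that it displays clusters correctly when they are roughly spherical and far apart. Simple data sets, such as two concentric circles, fail this condition. Saidi, Hickok, Rieck and Blumberg \cite{embedor} reached such data by changing the input metric. They weight the edges of a noisy nearest neighbor graph according to Ollivier-Ricci curvature (ORC) and take shortest paths. They show that the resulting distances are small within a component of the underlying manifold and large between components, and conclude that tSNE produces a full visualization.

Their proof uses ten lemmas and two corollaries, together with a curvature lemma from \cite{orcmanl} and the main theorem of \cite{ahk}. It estimates the curvature of each edge separately, at a scale that shrinks with the sample size. This calls for volumes of spherical caps, estimates of special functions, and Chernoff bounds conditional on random neighborhoods. Short edges and bridging edges get different arguments.

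We work at a fixed scale. Cover the manifold by finitely many small patches. All sample points in a patch have almost the same neighbors, so one reference measure serves for the whole patch. Up to a small error, the curvature of \emph{every} edge is then one minus the Wasserstein distance between two reference measures. For a short edge the two measures coincide, and for a bridging edge they are far apart. The only probabilistic input is the concentration of a fixed number of counts and a bound on the number of noisy edges at a vertex.

For tSNE, we show that each gradient step moves every point a fixed fraction of the way to the centroid of its cluster, up to further averaging and an error of $1/N$. One inequality then shows at once that the embedding stays bounded, that the clusters shrink, and that they do not drift.

\subsection{Contributions}
\begin{enumerate}
\item We derive both distance theorems of \cite{embedor} from one lemma, with failure probability exponentially small in the sample size (Theorems \ref{thm:intra} and \ref{thm:inter}).
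\item We prove the main theorem of \cite{embedor} without using any earlier result about tSNE or graph curvature (Theorem \ref{thm:main}). Three of its seven hypotheses turn out to be unnecessary.
\item We isolate the regularity that the theorem requires (Assumption \ref{as:null}) and give a counterexample in its absence (Section \ref{sec:example}).
\end{enumerate}

\subsection{Related Work}
The model, the metric and the original forms of the three theorems are due to \cite{embedor}. Our comparisons are with the arXiv version; we have not seen the journal text. From that paper we keep the observation that points untouched by noise are at least three hops apart when they lie in different components. We also keep its approximation of geodesics by chains of samples, which goes back to \cite{bernstein}. Comparing a neighborhood measure with the uniform measure on a large subset is a device of \cite{orcmanl,embedor}. Our change is to use one subset for a whole patch, chosen by the bracketing method for uniform laws of large numbers \cite[Section 2.4]{vw}. Curvature is bounded below through common neighbors in \cite{jostliu}, and bounded above on edges between communities in \cite{bmr}. The finer question of convergence to Ricci curvature is studied in \cite{hoorn,gtw}.

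Linderman and Steinerberger \cite{ls} wrote a tSNE step as an average plus an error and proved that clusters shrink. Arora, Hu and Kothari \cite{ahk} added the tracking of centroids, which they separate initially by the Berry--Esseen theorem. Cai and Ma \cite{caima} described the limit spectrally, as a projection of the initial embedding. We follow this picture, but use Doeblin's minorization argument for Markov chains to merge its steps. In place of Berry--Esseen we use the size of the central binomial coefficient, in the spirit of Erd\H{o}s \cite{erdos}.

\section{Preliminaries}

\subsection{Differential Geometry}
Let $\man\subset\mathbb{R}^D$ be a compact smooth submanifold of positive dimension, possibly with boundary. Its connected components $C_1,\dots,C_{n_C}$ are the \emph{clusters}. We write $\vol$ for the volume measure normalized to total mass one, $d_\man$ for geodesic distance, and $L$ for the largest geodesic distance within a component. Two points in one component are joined by a shortest path, and nonempty open subsets of $\man$ have positive volume. With $\|\cdot\|$ the Euclidean norm, put $B(z,r)=\{x\in\man:\|x-z\|\le r\}$.

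\subsection{Nearest Neighbor Graphs and Ollivier-Ricci Curvature}
The $\epsilon$-radius graph of a finite set $X\subset\man$ joins distinct points at Euclidean distance at most $\epsilon$. For any graph $G$ on $X$, let $d_G$ be the hop distance. For probability measures $\mu,\mu'$ on $X$, the Wasserstein distance $W(\mu,\mu')$ is the least expected value of $d_G$ under a coupling of $\mu$ and $\mu'$. It satisfies the triangle inequality.

\begin{defn}[ORC \cite{ollivier}, in the form used by \cite{embedor}]
For an edge $(x,y)$, let $\mu_x$ be uniform on the neighbors of $x$ other than $y$, and let $\mu_y$ be uniform on the neighbors of $y$ other than $x$. Then $\kappa(x,y)=1-W(\mu_x,\mu_y)$.
\end{defn}

A neighbor of $x$ is within three hops of a neighbor of $y$, so $-2\le\kappa\le1$.

\subsection{Stochastic Neighbor Embeddings}\label{sec:tsne}
As in \cite{embedor}, tSNE means Algorithm 1 of \cite{ahk} with step size $h=1$. Its inputs are distances $\Delta(x_i,x_j)$ between $N$ points, bandwidths $\tau_i>0$, and an early exaggeration parameter $g>0$. For $i\ne j$, set
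\[
\phi_{ij}=\exp\Bigl(-\frac{\Delta(x_i,x_j)^2}{2\tau_i^2}\Bigr),\qquad
p_{j|i}=\frac{\phi_{ij}}{\sum_{l\ne i}\phi_{il}},\qquad
p_{ij}=\frac{p_{j|i}+p_{i|j}}{2N}.
\]
The initial points $y_1^0,\dots,y_N^0$ are i.i.d.\ uniform on $[-0.01,0.01]^2$, independently of the input. The update is
\begin{equation}\label{eq:update}
y_i^{t+1}=y_i^t+\sum_{j\ne i}(g\,p_{ij}-q_{ij})\,f_{ij}\,(y_j^t-y_i^t),
\end{equation}
where $f_{ij}=(1+\|y_i^t-y_j^t\|^2)^{-1}$ and $q_{ij}=f_{ij}/\sum_{l\ne m}f_{lm}$.

\section{Method and Theoretical Results}

\subsection{Setting and assumptions}
The data $X=\{x_1,\dots,x_N\}$ are i.i.d.\ with law $\vol$. We fix a radius $\epsilon>0$ subject to two conditions.

\begin{asmpt}\label{as:sep}
The least Euclidean distance $c_\man$ between two components of $\man$ exceeds $\epsilon$.
\end{asmpt}

\begin{asmpt}\label{as:null}
For every $z\in\man$, the set $\{x\in\man:\|x-z\|=\epsilon\}$ has volume zero.
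\end{asmpt}

Assumption \ref{as:sep} is stated in \cite{embedor}. Assumption \ref{as:null} is not, but the proof there takes the geometry to be locally Euclidean and treats $\epsilon$-neighborhoods as flat balls, which is a stronger condition. Assumption \ref{as:null} holds on every $\man$ for all sufficiently small $\epsilon$: short chords are nearly tangent, so the set in question is a regular level set of $\|\cdot-z\|$. Section \ref{sec:example} shows that it cannot be omitted.

The graph $G$ is the $\epsilon$-radius graph of $X$ together with the noisy edges of \cite{embedor}, which we recall in Section \ref{sec:noise}. Briefly, each point is \emph{marked} with probability at most $s_{\max}<1$, and each marked point gains a sublinear number of edges to other marked points. As in \cite{embedor}, the manifold, $\epsilon$ and the noise parameters are fixed, and the constants in $\mathcal{O}$ and $\Omega$ may depend on them. They may also depend on the fixed numbers $\kappa_0$ and $\eta$ below.

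\subsection{The metric and its guarantees}

\begin{defn}[EmbedOR metric \cite{embedor}]
For $p>0$, give each edge $(x,y)$ of $G$ the weight
\[
\frac17\,\|x-y\|\,\En(\kappa(x,y);p),\qquad\text{where}\quad
\En(\kappa;p)=1+\Bigl(\log_{3/2}\frac{3}{\kappa+2}\Bigr)^{p}
\]
and $\En(-2;p)=\infty$. The distance $\DE(a,b)\in[0,\infty]$ is the least total weight of a path from $a$ to $b$.
\end{defn}

The energy $\En$ is at least $1$, strictly decreasing in $\kappa$, and equal to $2$ at $\kappa=0$. For fixed $\kappa<0$ it grows exponentially in $p$. The first two theorems describe $\DE$ within and between components.

\begin{thm}[Intra-cluster distances]\label{thm:intra}
With probability at least $1-\tail$, for all $p>0$ and all $a,b\in X$ in the same component,
\[
\|a-b\|/7\le\DE(a,b)\le d_\man(a,b).
\]
\end{thm}

\begin{thm}[Inter-cluster distances]\label{thm:inter}
Fix $\kappa_0\in(-2+2s_{\max},0)$. With probability at least $1-\tail$, for all $p>0$ and all $a,b\in X$ in different components,
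\[
\DE(a,b)>R:=\frac{c_\man}{7}\,\En(\kappa_0;p).
\]
\end{thm}

One may take $\kappa_0=-1/2$ whenever $s_{\max}<3/4$. This includes the case treated in \cite{embedor}, where $s_{\max}<3/(8e)$. We now turn to the main theorem.

\begin{defn}[Full visualization \cite{ahk}]
Points $y_1,\dots,y_N\in\mathbb{R}^2$ form a \emph{full visualization} of $X$ if $\|y_i-y_j\|\le\frac12\|y_i-y_l\|$ whenever $x_i,x_j$ lie in one component and $x_l$ lies in another.
\end{defn}

\begin{thm}[Convergence of tSNE with $\DE$]\label{thm:main}
Let $\kappa_0$ and $R$ be as in Theorem \ref{thm:inter}. Let $\Lambda$ be either $L$ or $L^2$, and put
\[
r_{\min}=\min_{i\ne j}\|x_i-x_j\|,\qquad
\gamma=\frac{49\Lambda}{r_{\min}^2}-1,\qquad
\theta=\exp\Bigl(-\frac{5L^2}{2\Lambda}\Bigr).
\]
Run tSNE on $\DE$, and suppose that
\begin{enumerate}
\item the bandwidths are given by $\tau_i^2=\frac{\gamma}{4}\min_{j\ne i}\DE(x_i,x_j)^2$;
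\item $p$ is large enough that $R^2\ge\gamma\Lambda\log N$;
\item $10^5\,\theta^{-1}\sqrt{n_CN}\,\log N\le g\le\theta N/2$.
\end{enumerate}
Then, with probability at least $0.99\,(1-\tail)$, the embedding after $T=\lceil 2N\log N/(\theta g)\rceil$ iterations is a full visualization of $X$. In particular, if $g\ge n_C^2\sqrt N\log N$, then $T=\mathcal{O}(\sqrt N/n_C^2)$.
\end{thm}

\begin{rmk}[The original statement]
The main theorem of \cite{embedor} is the case $\kappa_0=-1/2$, $\Lambda=L$. Its lower bound on $p$ rearranges to $R^2\ge1+\gamma L\log N$, and its range $n_C^2\sqrt N\log N\ll g\ll N$ lies within ours. The quantity written $\tau_i$ there is the squared bandwidth in the theorem of \cite{ahk} that it invokes. Its hypotheses on $s_{\max}$, on $n_C$ and on the volumes of the components are not needed in Theorem \ref{thm:main}. We also allow $\Lambda=L^2$, because $\Lambda$ serves as a bound on squared distances. For that choice the constants in condition 3 are absolute.
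\end{rmk}

\begin{rmk}[Choice of $p$]
Conditions 1 and 2 enter the proof only through $\Lambda/5\le\tau_i^2\le R^2/(4\log N)$. One can therefore take $\Lambda=L^2$, the common bandwidth $\tau_i=L$, and any $p$ with $R\ge2L\sqrt{\log N}$. A deterministic $p=\mathcal{O}(\log\log N)$ then suffices.
\end{rmk}

All proofs are in Appendix \ref{sec:proofs}.

\section{Conclusion}
The guarantee for tSNE with the EmbedOR metric rests on three elementary facts. Nearby points have nearly the same neighbors, repeated symmetric averaging brings a cluster to its centroid, and independent centroids are rarely close. Like the original theorem, ours concerns a fixed radius $\epsilon$ and the early exaggeration phase of tSNE. It does not cover $k$-nearest neighbor graphs or the custom embedding objective used in the experiments of \cite{embedor}.

\appendix

\section{Theoretical Results and Proofs}\label{sec:proofs}

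After recalling the noise model, we state three lemmas and deduce the theorems from them. The lemmas are proved in Section \ref{sec:lemmata}. We use Hoeffding's inequality \cite{hoeffding}: a sum of $N$ independent variables, each confined to an interval of length $w$, falls below its mean by $cN$ or more with probability at most $e^{-2c^2N/w^2}$.

\subsection{The noise model}\label{sec:noise}
Given $X$, each sample point $x\in C_k$ is marked independently with probability
\[
s(x)=p_{\max}\exp\bigl(-\operatorname{dist}(x,\man\setminus C_k)^2/\sigma^2\bigr),
\]
where $p_{\max}\in[0,1]$ and $\sigma>0$. Write $\nu(x)=1$ if $x$ is marked and $\nu(x)=0$ otherwise. Note that $s_{\max}=\max_\man s\le e^{-c_\man^2/\sigma^2}<1$. Each marked point then draws $\alpha N^\beta$ marked points, with $0<\beta<1$, and is joined to them.

Let $K$ be the largest number of noisy edges at a vertex. All we need from the drawing rule is that
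\begin{equation}\label{eq:K}
\mathbb{P}[K>cN]\le\tail\qquad\text{for each fixed }c>0.
\end{equation}
The analysis in \cite{embedor} leaves the rule open and works with the bound $K\le\alpha N^\beta$, which gives \eqref{eq:K} trivially.

Condition \eqref{eq:K} also holds for the concrete rule suggested there, in which $x$ draws $y$ with probability proportional to $e^{-\|x-y\|^2/\sigma^2}$. Condition on $X$ and the marks, and let $m$ points be marked. Each of the $m\alpha N^\beta$ independent draws hits a given vertex with probability at most $c_0/m$, where $c_0$ depends only on $\man$ and $\sigma$. The number $H$ of hits thus satisfies $\mathbb{E}\,2^H\le e^{c_0\alpha N^\beta}$. Markov's inequality and a union bound give $\mathbb{P}[K>cN]\le N2^{-cN+\alpha N^\beta}e^{c_0\alpha N^\beta}$.

\subsection{Theorems}

\subsubsection{Theorems \ref{thm:intra} and \ref{thm:inter}}
One lemma contains everything we need to know about the random graph. It does not involve $p$.

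\begin{lemma}[Short edges and bridging edges]\label{lem:curv}
Fix $\eta\in(0,1/4]$. There is $\delta\in(0,1]$, independent of $N$, such that the following hold with probability at least $1-\tail$.
\begin{enumerate}
\item[(a)] Every point of $\man$ is within geodesic distance $\delta$ of at least two sample points.
\item[(b)] Distinct sample points $x,y$ with $\|x-y\|\le3\delta$ are adjacent, and $\kappa(x,y)\ge1-4\eta\ge0$.
\item[(c)] Every edge $(x,y)$ between different components has $\kappa(x,y)\le-2+2s_{\max}+6\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:intra}]
The lower bound follows from $\En\ge1$ and the triangle inequality. For the upper bound, work on the event of Lemma \ref{lem:curv}, and let $\ell=d_\man(a,b)>0$. Cut a shortest path from $a$ to $b$ into $n=\lceil\ell/\delta\rceil$ equal pieces. By (a), we can move each of the $n-1$ cut points by at most $\delta$ to a sample point. This gives a chain from $a$ to $b$ with steps of length at most $3\delta$ and total length at most $\ell+2(n-1)\delta\le3\ell$. By (b), each nonzero step is an edge of energy at most $2$. Hence $\DE(a,b)\le\frac27\cdot3\ell\le\ell$.
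\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inter}]
Apply Lemma \ref{lem:curv} with $\eta=(\kappa_0+2-2s_{\max})/8$. Every path from $a$ to $b$ contains an edge between different components. This edge has length at least $c_\man$ and, by (c), curvature less than $\kappa_0$. Its weight alone exceeds $R$.
\end{proof}

\subsubsection{Theorem \ref{thm:main}}
The next two lemmas concern tSNE with an arbitrary partition of $\{1,\dots,N\}$ into nonempty clusters. Write $i\sim j$ when $i$ and $j$ share a cluster. For $y\in(\mathbb{R}^2)^N$, put $\|y\|_\infty=\max_i\|y_i\|$. Let $\Pi$ be the matrix that replaces each $y_i$ by the centroid of its cluster.

\begin{lemma}[Clusters approach their initial centroids]\label{lem:dyn}
Suppose that every cluster has at least two points. Suppose also that $0<\theta\le\phi_{ij}\le1$ for $i\sim j$, that $\phi_{ij}\le N^{-2}$ for $i\not\sim j$, and that $g\le\theta N/2$. Put $\lambda=\theta g/(2N)$. Then, for every initialization in $[-0.01,0.01]^2$ and every integer $0\le t\le N/10$,
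\begin{equation}\label{eq:dyn}
\|y^t-\Pi y^0\|_\infty\le0.03\,(1-\lambda)^t+t/N.
\end{equation}
\end{lemma}

\begin{lemma}[Initial centroids are separated]\label{lem:init}
If there are $n_C$ clusters, then with probability at least $0.99$ their initial centroids are at pairwise distance at least $\rho=1/(2000\sqrt{n_CN})$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $X$ and $G$ in the event used to prove Theorem \ref{thm:inter}. The conclusion of Theorem \ref{thm:intra} holds there too. By Lemma \ref{lem:curv}(a), each component contains at least two sample points, and each sample point has another within geodesic distance $\min(1,L)\le\sqrt\Lambda$. Thus $r_{\min}\le\sqrt\Lambda$ and
\[
r_{\min}/7\le\min_{j\ne i}\DE(x_i,x_j)\le\sqrt\Lambda .
\]
Conditions 1 and 2 now give
\[
\frac{\Lambda}{5}\le\frac{49\Lambda-r_{\min}^2}{196}\le\tau_i^2\le\frac{\gamma\Lambda}{4}\le\frac{R^2}{4\log N}.
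\]
We have $\DE\le L$ within components and $\DE>R$ between them. Hence $\phi_{ij}\ge\theta$ for $i\sim j$ and $\phi_{ij}\le N^{-2}$ for $i\not\sim j$, so Lemma \ref{lem:dyn} applies.

Since $T=\lceil\lambda^{-1}\log N\rceil$, we have $(1-\lambda)^T\le1/N$. By condition 3, $T\le2\lambda^{-1}\log N\le4\cdot10^{-5}\sqrt{N/n_C}$. Therefore
\[
\|y^T-\Pi y^0\|_\infty\le2T/N\le\rho/6 .
\]
On the event of Lemma \ref{lem:init}, points of one cluster end at most $\rho/3$ apart, and points of different clusters end at least $2\rho/3$ apart. This is a full visualization. The initialization is independent of $X$ and $G$, which gives the stated probability.
\end{proof}

\subsection{Lemmata}\label{sec:lemmata}

\begin{proof}[Proof of Lemma \ref{lem:curv}]
\emph{Patches.} By Assumption \ref{as:null}, both $\vol B(z,\epsilon-r)$ and $\vol B(z,\epsilon+r)$ tend to $\vol B(z,\epsilon)>0$ as $r\downarrow0$. So each $z\in\man$ has a radius $r<\epsilon/2$ for which their ratio exceeds $1-\eta$. Finitely many of the open balls with these centers and radii cover $\man$. Call them $U_k$, and let $I_k$ and $O_k$ be the corresponding sets $B(z,\epsilon-r)$ and $B(z,\epsilon+r)$. Then
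\begin{equation}\label{eq:sandwich}
\vol I_k>(1-\eta)\vol O_k,\qquad I_k\subseteq B(x,\epsilon)\subseteq O_k\quad\text{for all }x\in U_k .
\end{equation}
By the Lebesgue number lemma, choose $\delta\in(0,1]$ so that any two points of $\man$ at Euclidean distance at most $3\delta$ lie in a common $U_k$. Also cover $\man$ by finitely many geodesic balls $V_j$ of radius $\delta/2$. None of these choices depends on $N$.

\emph{Counts.} Evaluated at a random sample point, the finitely many bounded functions
\[
\mathbf 1_{I_k}-(1-\eta)\mathbf 1_{O_k},\qquad(s_{\max}+\eta-\nu)\mathbf 1_{I_k},\qquad\mathbf 1_{V_j}
\]
have positive means. Let $3c$ be the least of these means. The pairs $(x_i,\nu(x_i))$ are i.i.d., so by Hoeffding's inequality and \eqref{eq:K}, with probability at least $1-\tail$ each function has sum at least $2cN$ over $X$, and $K\le cN$. For $N\ge2/c$ it follows that, for all $k$ and $j$,
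\begin{equation}\label{eq:counts}
\frac{|X\cap I_k|-2}{|X\cap O_k|+K}\ge1-\eta,\qquad
\frac{\sum_{x\in X\cap I_k}\nu(x)}{|X\cap I_k|}\le s_{\max}+\eta,\qquad
|X\cap V_j|\ge2 .
\end{equation}
The last inequality gives (a). The rest of the proof is deterministic.

\emph{Transport.} Let $u_k$ be the uniform measure on $X\cap I_k$, and let $(x,y)$ be any edge with $x\in U_k$. By \eqref{eq:sandwich}, the supports of $\mu_x$ and $u_k$ have at most $|X\cap O_k|+K$ points each, and both contain $(X\cap I_k)\setminus\{x,y\}$. By \eqref{eq:counts}, the two uniform measures therefore share mass at least $1-\eta$. Leave that mass in place, and move the rest through $x$ in at most two hops. This shows that
\begin{equation}\label{eq:key}
W(\mu_x,u_k)\le2\eta .
\end{equation}

If $\|x-y\|\le3\delta$, then $x$ and $y$ lie in a common $U_k$. They are adjacent because $U_k$ has diameter less than $\epsilon$. Applying \eqref{eq:key} at both ends gives $W(\mu_x,\mu_y)\le4\eta$, which is (b).

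Now let an edge join $x\in U_k$ and $y\in U_l$ in different components. By \eqref{eq:sandwich} and Assumption \ref{as:sep}, $I_k$ lies in the component of $x$ and $I_l$ in that of $y$. So any path from $a\in X\cap I_k$ to $b\in X\cap I_l$ uses a noisy edge, and both ends of that edge are marked. The path needs a further edge before this one if $a$ is unmarked, and a further edge after it if $b$ is unmarked. Hence
\[
d_G(a,b)\ge3-\nu(a)-\nu(b).
\]
Averaging over any coupling and using \eqref{eq:counts}, we get $W(u_k,u_l)\ge3-2(s_{\max}+\eta)$. Applying \eqref{eq:key} at both ends gives $W(\mu_x,\mu_y)\ge3-2s_{\max}-6\eta$, which is (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dyn}]
If the cluster of $i$ has $n$ points, then $\theta(n-1)\le\sum_{l\ne i}\phi_{il}\le n$. Consequently
\begin{equation}\label{eq:p}
\frac{\theta}{nN}\le p_{ij}\le\frac{1}{\theta(n-1)N}\quad(i\sim j),\qquad\quad
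p_{ij}\le\frac1{\theta N^3}\quad(i\not\sim j).
\end{equation}
Put $z^t=y^t-\Pi y^0$. We prove \eqref{eq:dyn} together with $\|\Pi z^t\|_\infty\le t/N$ by induction. Both hold at $t=0$, since the initial square has diameter less than $0.03$ and $\Pi z^0=0$.

Suppose they hold at some $t\le N/10$. Then $\|y^t\|_\infty\le0.015+0.03+0.1$, so the points are within $0.3$ of each other. In particular $\frac12\le f_{ij}\le1$ and $\sum_{j\ne i}q_{ij}\le2/N$. Write the update \eqref{eq:update} as
\[
y^{t+1}=Ay^t+e,
\]
where $A_{ij}=g\,p_{ij}f_{ij}$ for distinct $i\sim j$, $A_{ij}=0$ for $i\not\sim j$, and the diagonal makes each row sum to one. The error $e$ consists of the attraction between clusters and all of the repulsion. By \eqref{eq:p},
\[
\|e\|_\infty\le0.3\Bigl(\frac{g}{\theta N^2}+\frac2N\Bigr)\le\frac1N .
\]

The matrix $A$ is symmetric and block diagonal with unit row sums, so $A\Pi=\Pi A=\Pi$. Thus $z^{t+1}=Az^t+e$ and $\Pi z^{t+1}=\Pi z^t+\Pi e$, which gives $\|\Pi z^{t+1}\|_\infty\le(t+1)/N$.

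In a block of size $n$, \eqref{eq:p} shows that the off-diagonal entries of $A$ are at least $\lambda/n$, and that the diagonal entries are at least $1-g/(\theta N)\ge\frac12\ge\lambda/n$. So $A-\lambda\Pi$ has nonnegative entries and row sums $1-\lambda$. From $z^{t+1}=(A-\lambda\Pi)z^t+\lambda\Pi z^t+e$ we obtain
\[
\|z^{t+1}\|_\infty\le(1-\lambda)\Bigl(0.03\,(1-\lambda)^t+\frac tN\Bigr)+\frac{\lambda t}{N}+\frac1N
=0.03\,(1-\lambda)^{t+1}+\frac{t+1}{N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:init}]
A uniform variable on $[-0.01,0.01]$ can be written as $0.01(\xi+U-1)$, where $\xi$ is a fair bit and $U$ is independent and uniform on $[0,1]$. The sum of $n$ fair bits and one such $U$ has density at most $2^{-n}\binom{n}{\lfloor n/2\rfloor}\le n^{-1/2}$. Adding further independent variables preserves this bound. So each coordinate of the centroid of $n$ initial points has density at most $100\sqrt n$, and the centroid has planar density at most $10^4n$.

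This centroid therefore lies within $\rho$ of the independent centroid of another given cluster with probability at most $10^4n\pi\rho^2$. Summing over ordered pairs of clusters bounds the failure probability by $10^4n_CN\pi\rho^2=\pi/400<0.01$.
\end{proof}

\subsection{Why Assumption \ref{as:null} cannot be omitted}\label{sec:example}
The proofs are now complete. The following example shows that, without Assumption \ref{as:null}, Theorems \ref{thm:intra} and \ref{thm:main} fail, in their original forms as well as ours.

Take $\epsilon=1$ and no noise. Let $C_1$ be a smooth arc in the closed unit ball of $\mathbb{R}^3$, symmetric under $x\mapsto-x$, that coincides with the vertical axis outside the balls of radius $0.1$ about the two poles. Inside these balls let it wind along the unit sphere in two \emph{coils}, which together carry $99\%$ of its length. Let $C_2$ be a distant arc of diameter less than $1$, half as long as $C_1$.

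A point of $C_1$ of positive height is within distance $1$ of the whole north coil and farther than $1$ from the whole south coil. For points $te_3$ on the axis this follows from $\|v-te_3\|^2=1-2tv_3+t^2$ for unit $v$, and near the pole it is clear. The symmetric statement holds at negative height. The origin is almost surely not sampled, so the coils are at least three hops apart. By the law of large numbers, with probability tending to one, every $\mu_x$ with $x\in C_1$ gives mass at least $0.9$ to the coil in the half containing $x$. An edge within a half then has $W\le3\cdot0.1$, so $\kappa>0$. An edge between the halves has $W\ge3\cdot0.8$, so $\kappa<-1$.

Let $a$ and $b$ be the sample points closest to the origin on either side. With probability tending to one they lie on the axis, and every edge between the halves has length at least $\|a-b\|=d_\man(a,b)$. For $p\ge2$ we have $\En(-1;p)>7$, and hence $\DE(a,b)>d_\man(a,b)$. So Theorem \ref{thm:intra} fails.

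Next, the two halves and $C_2$ each have $\DE$-diameter at most $4/7$, while the distances between these three parts tend to infinity with $p$. As before, $\Lambda/5\le\tau_i^2\le\gamma\Lambda/4$ for every $p$. For large $p$, Lemma \ref{lem:dyn} therefore applies to the partition into three parts. With $g=N^{3/4}$, each part ends within $o(N^{-1/2})$ of its initial centroid. The parts have equal volume, so these centroids, multiplied by $\sqrt N$, converge in law to i.i.d.\ Gaussian vectors $Z_1,Z_2,Z_3$. In the limit, a full visualization requires $\|Z_1-Z_2\|\le\frac12\|Z_1-Z_3\|$. By symmetry this has probability at most $1/2$, so Theorem \ref{thm:main} fails too.

\end{document}
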